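# Report: A Short Convergence Proof for Multi-Precision Quadratic Regularization

Claude

*Autonomous unpublished manuscript*

## 1 Problem Statement and Background

The problem under study is

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ and $\nabla f$ are accessible only through finite precision values $\hat f$ and $g$. These come with known error bounds,

$$|f(x)-\hat f(x)|\le\omega_f(x),\qquad \|\nabla f(x)-g(x)\|\le\omega_g(x)\|g(x)\|. \tag{1}$$

The values and the bounds may depend on the floating point format used. Norms are Euclidean.

**AS. 1.** *$f$ is differentiable and $\nabla f$ is Lipschitz continuous with constant $L>0$.*

**AS. 2.** *$f\ge\kappa_{low}$ on $\mathbb R^n$.*

Integrating $\nabla f$ along a segment, AS.1 gives

$$f(x)-f(x+d)\ge-\nabla f(x)^Td-\tfrac12L\|d\|^2. \tag{2}$$

Monnet and Rahbarnia [8] propose a fixed precision quadratic regularization algorithm and a multi-precision extension, MR2. Their Theorems 1 and 2 state that, unless the available precision runs out, these algorithms find a point with $\|\nabla f(x)\|\le\epsilon$ in $O(\epsilon^{-2})$ iterations. The argument uses ten lemmas and a "pseudo-Taylor series" built on an unknown perturbed gradient. The closest later work is by Monnet and Orban [7]. It treats a variant with different rounding constants and keeps the perturbed Taylor model.

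This report proves the complexity bounds for both algorithms of [8] at once, with two short lemmas and no perturbed model. The actual displacement is compared directly with the exact step $-g/\sigma$. The algorithm's accuracy test then turns out to bound the total relative error of the iteration, and a single one-sided use of (2) bounds the regularization parameter.

The result, Theorem 1, holds under the assumptions of [8], restated as AS.1–AS.5, and for all admissible parameters. It differs from the statements of [8] in one constant, the upper bound on the regularization parameter. A change is unavoidable, because **both theorems of [8] are false as printed** for some admissible parameters. Section 5 gives counterexamples. It also shows that Theorem 1 implies the statements of [8] with their constant corrected, and implies them exactly as printed under an explicit condition.

Several ingredients are borrowed. The use of $\|x_k\|/\|\hat s_k\|$ to express the rounding of the candidate as a relative error is from [8, 7]. The treatment of inexact function values and relative gradient errors follows [3, 1, 4]. The final count of iterations is the classical one; see [2].

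## 2 Finite Precision Computations

**AS. 3.** *Arithmetic follows IEEE 754 with rounding to nearest, without underflow or overflow. Finitely many binary formats are available.*

Let $u$ be the unit roundoff of a format and put $q=1+u$. Each operation $+,-,\times,/,\sqrt{\ }$, and each cast into the format, multiplies the exact result by a factor in $[1/q,q]$ [5, Theorems 2.2 and 2.3]. Such a factor differs from $1$ by at most $u$.

In a computed inner product, each term undergoes at most $n$ roundings, whatever the order of summation. Hence, if $y_iz_i\ge0$ for all $i$,

$$q^{-n}\,y^Tz\le fl(y^Tz)\le q^n\,y^Tz. \tag{3}$$

A norm is computed as the square root of such an inner product. With $m=\lceil n/2\rceil+1\le n+1$, this gives

$$q^{-m}\|y\|\le fl(\|y\|)\le q^m\|y\|. \tag{4}$$

The algorithms use bounds $\Gamma_j=\Gamma_j(u)$ on the effect of $j$ roundings. They are written $\gamma_j$ in [8], a symbol reserved here for the update factors.

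**AS. 4.** *$\Gamma_j(u)$ is nondecreasing in $j$ and $u$. In every available format, $q^j\le1+\Gamma_j$ for $j\le n+2$, and $\Gamma_{n+2}<1$.*

The usual choices are $ju/(1-ju)$ and $ju/(1-ju/2)$. The choice $ju$ is treated in Remark 1. Since $1+\Gamma_j\le1/(1-\Gamma_j)$,

$$q^j\le\frac1{1-\Gamma_j},\qquad q^{2j}\le\frac{1+\Gamma_j}{1-\Gamma_j}\qquad(j\le n+2). \tag{5}$$

We put $\alpha=1/(1-\Gamma_{n+2})$, so that $q^{n+2}\le\alpha$. The smallest and largest available unit roundoffs are $u_{min}$ and $u_{max}$. A superscript "max" denotes evaluation at $u_{max}$.

## 3 Multi-Precision Algorithm

The parameters satisfy $\epsilon>0$, $\kappa_\mu>0$, $0<\sigma_{min}\le\sigma_0$ and

$$0<\eta_1\le\eta_2<1,\quad 0<\gamma_1<1<\gamma_2\le\gamma_3,\quad 0\le\eta_0<\tfrac12\eta_1,\quad \tau:=1-\eta_2-2\eta_0-\kappa_\mu\ge0. \tag{6}$$

At iteration $k$, the gradient $g_k$ is evaluated at $x_k$ with error bound $\omega_k=\omega_g(x_k)$, in a format of unit roundoff $u_k$. Steps 1 and 2 are performed in this format, and $\Gamma_j$ and $\alpha$ refer to it. The candidate is then cast into a format of unit roundoff $u_k^c$. We put

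$$\tilde u_k=u_k+u_k^c+u_ku_k^c.$$

AS.4 forces $u_{max}<1/3$, so $\tilde u_k<1$.

---

**Algorithm MR2** [8]. For $k=0,1,\dots$:

**Step 1.** Stop if $fl(\|g_k\|)\le\zeta_k\,\epsilon/(1+\omega_k)$, where $\zeta_k=1-\Gamma_m$.

**Step 2.** Compute $\hat s_k=fl(-g_k/\sigma_k)$ and $\hat\phi_k=fl(\|x_k\|/\|\hat s_k\|)$. Define

$$\phi_k=\hat\phi_k\frac{1+\Gamma_m}{1-\Gamma_m},\qquad 
\mu_k=\frac{\alpha\omega_k(1+\tilde u_k+\tilde u_k\phi_k)+\tilde u_k(1+\alpha+\alpha\phi_k)+\frac{\Gamma_{n+2}}{1+\Gamma_{n+2}}}{1-\tilde u_k}.$$

While $\mu_k>\kappa_\mu$, raise the precision of the candidate, or raise that of the gradient and return to Step 1. Stop if neither is possible. Let $\hat c_k$ be the cast of $fl(x_k+\hat s_k)$, and compute $\widehat{\Delta T}_k=fl(-g_k^T\hat s_k)$.

**Step 3.** Obtain values $f_k=\hat f(x_k)$ and $f_k^+=\hat f(\hat c_k)$ whose error bounds are both at most $\eta_0\widehat{\Delta T}_k$, raising the precision if needed. Stop if this is impossible.

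**Step 4.** Define $\rho_k=(f_k-f_k^+)/\widehat{\Delta T}_k$. If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}=\hat c_k$. Otherwise $x_{k+1}=x_k$.

**Step 5.** Choose

$$\sigma_{k+1}\in\begin{cases}[\max(\sigma_{min},\gamma_1\sigma_k),\sigma_k]&\text{if }\rho_k\ge\eta_2,\\ [\sigma_k,\gamma_2\sigma_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\gamma_2\sigma_k,\gamma_3\sigma_k]&\text{if }\rho_k<\eta_1.\end{cases}$$

---

The *fixed precision algorithm* (Algorithm 1 of [8]) is the same, with a single format, no cast, $\tilde u_k=u_k=u$ and $\zeta_k=1/(1+\Gamma_m)$. The signs in Step 2 are those of equations (9) and (15) of [8]. The rule for selecting formats plays no role below, provided the following holds.

**AS. 5.** *$x_k$ and $\sigma_k$ are representable in the format of $g_k$, and arguments are never rounded before an evaluation of $\hat f$ or $g$. The scalars $\Gamma_j,\alpha,\phi_k,\mu_k,\rho_k$ and the thresholds in the tests are obtained exactly from their defining formulas.*

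## 4 Proof of convergence

AS.1–AS.5 and (6) are in force, and everything in this section applies to both algorithms. In the two lemmas we fix an iteration that reaches Step 4 and drop the index $k$. Let

$$t=-\frac g\sigma,\qquad d=\hat c-x,\qquad G=\frac{\|g\|^2}{\sigma}=-g^Tt=\|g\|\|t\|.$$

These are the exact step, the actual displacement and the exact predicted decrease. Since Step 1 did not stop, $G>0$.

**Lemma 1.** *Let $b=u+\alpha\tilde u(1+\phi)$ and $h=\Gamma_{n+2}/(1+\Gamma_{n+2})$. Then*

$$q^{-(n+1)}G\le\widehat{\Delta T}\le(1+\Gamma_{n+2})G, \tag{7}$$

$$\|d-t\|\le b\|t\|, \tag{8}$$

$$b+\omega(1+b)+h\le(1-\tilde u)\kappa_\mu. \tag{9}$$

*In particular, each of $b$, $\omega$ and $h$ is at most $\kappa_\mu$.*

*Proof.* Each $\hat s_i$ equals $t_i$ times a factor in $[1/q,q]$. So the terms $-g_i\hat s_i$ are nonnegative and their sum lies in $[G/q,qG]$. Now (3) and AS.4 give (7).

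The computation of $\hat\phi$ involves two norms and one division. By (4) and (5), $\|x\|/\|\hat s\|\le q^{2m+1}\hat\phi\le q\phi$. Each component of $\hat c$ equals that of $x+\hat s$ up to a relative error $\tilde u$. Therefore

$$\|d-t\|\le\|\hat s-t\|+\tilde u(\|x\|+\|\hat s\|)\le\big(u+q^2\tilde u(1+\phi)\big)\|t\|,$$

and (8) follows from $q^2\le\alpha$.

Finally, $u\le\tilde u$ and $1+u\le\alpha$ give

$$b\le\tilde u(1+\alpha+\alpha\phi),\qquad 1+b\le\alpha(1+\tilde u+\tilde u\phi).$$

So the left side of (9) is at most the numerator of $\mu$, and Step 2 ensures $\mu\le\kappa_\mu$. □

**Lemma 2.** *If $\rho<\eta_2$, then $\displaystyle\sigma<\frac{L(1+\kappa_\mu)^2}{2(\tau+\tilde u\kappa_\mu)}$.*

*Proof.* By (8), $\|d\|\le(1+b)\|t\|$. Together with (1) and (8), this gives

$$-\nabla f(x)^Td\ge-g^Tt-\|g\|\|d-t\|-\omega\|g\|\|d\|\ge\big(1-b-\omega(1+b)\big)G.$$

Since $\|t\|^2=G/\sigma$, (2) and (9) yield

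$$f(x)-f(\hat c)\ge\left(1-(1-\tilde u)\kappa_\mu+h-\frac{L(1+\kappa_\mu)^2}{2\sigma}\right)G.$$

Put $\eta=\eta_2+2\eta_0$. By (6), $\eta\le1-\kappa_\mu\le1-h=1/(1+\Gamma_{n+2})$, so $\eta\Gamma_{n+2}\le h$. Step 3, the hypothesis $\rho<\eta_2$ and (7) then give

$$f(x)-f(\hat c)<\eta\,\widehat{\Delta T}\le(\eta+h)G.$$

Comparing the last two displays,

$$\frac{L(1+\kappa_\mu)^2}{2\sigma}>1-\eta-(1-\tilde u)\kappa_\mu=\tau+\tilde u\kappa_\mu. \qquad\square$$

**Theorem 1.** *Assume AS.1–AS.5 and (6), and let*

$$\bar\sigma=\max\left\{\sigma_0,\ \frac{\gamma_3L(1+\kappa_\mu)^2}{2(\tau+u_{min}\kappa_\mu)}\right\},\qquad 
\kappa_s=\frac{\alpha^{max}\,\bar\sigma\,(1+\kappa_\mu)^2}{\eta_1-2\eta_0}\left(\frac{1+\Gamma_n^{max}}{1-\Gamma_{n+1}^{max}}\right)^2.$$

*MR2 and the fixed precision algorithm each stop after at most*

$$\epsilon^{-2}\kappa_s\,(f(x_0)-\kappa_{low})$$

*successful iterations, and after at most*

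$$\epsilon^{-2}\kappa_s\,(f(x_0)-\kappa_{low})\left(1+\frac{|\log\gamma_1|}{\log\gamma_2}\right)+\frac1{\log\gamma_2}\log\frac{\bar\sigma}{\sigma_0}$$

*iterations in total. If the stopping conditions of Steps 2 and 3 are not met, the last iterate satisfies $\|\nabla f(x_k)\|\le\epsilon$.*

*Proof.* Suppose that iterations $0,\dots,N-1$ are completed, $S$ of them successful and $U=N-S$ unsuccessful. The parameter $\sigma_k$ increases only when $\rho_k<\eta_2$, and then by a factor of at most $\gamma_3$. By Lemma 2 and induction, $\sigma_k\le\bar\sigma$ for all $k\le N$.

In a completed iteration Step 1 did not stop. As $\zeta_k\ge1-\Gamma_m\ge1-\Gamma_{n+1}$ and $\omega_k\le\kappa_\mu$, it follows from (3) that

$$\left(\frac{(1-\Gamma_{n+1})\,\epsilon}{1+\kappa_\mu}\right)^2<fl(\|g_k\|)^2\le q^2(1+\Gamma_n)\|g_k\|^2. \tag{10}$$

If the iteration is successful, then Step 3, (7), (10) and $q^{n+3}\le\alpha(1+\Gamma_n)$ give

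$$f(x_k)-f(x_{k+1})\ge(\eta_1-2\eta_0)\widehat{\Delta T}_k\ge\frac{(\eta_1-2\eta_0)\|g_k\|^2}{q^{n+1}\bar\sigma}\ge\frac{\epsilon^2}{\kappa_s}.$$

The other iterations leave $x_k$ unchanged. Summing and using AS.2 gives the bound on $S$.

Step 5 implies $\sigma_0\gamma_1^S\gamma_2^U\le\sigma_N\le\bar\sigma$, that is,

$$U\log\gamma_2\le S|\log\gamma_1|+\log(\bar\sigma/\sigma_0).$$

This gives the bound on $N=S+U$. Precisions can be raised only finitely often within an iteration, so the algorithm stops. If it stops at Step 1, then by (1) and (4),

$$\|\nabla f(x_k)\|\le(1+\omega_k)\,q^m fl(\|g_k\|)\le q^m\zeta_k\,\epsilon\le\epsilon. \qquad\square$$

**Remark 1.** The choice $\Gamma_j=ju$, listed in [8] and used in [7], violates $q^j\le1+\Gamma_j$. Theorem 1 still holds for MR2 with this choice, provided $(n+2)u_{max}<1$.

Indeed, (5) follows from $q\le e^u$ and from the inequalities $e^y\le1/(1-y)$ and $e^{2y}\le(1+y)/(1-y)$ on $[0,1)$. The inequality $q\le1+\Gamma_n$ remains true. The only other uses of $q^j\le1+\Gamma_j$ are the upper bounds in (7) and (10). They follow from $q(1+nu)\le1+(n+2)u$ and the theorem of Jeannerod and Rump [6]: under AS.3, $|fl(y^Tz)-y^Tz|\le nu\sum_i|y_iz_i|$ for any order of summation.

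For the fixed precision algorithm with this choice, the iteration bounds are unchanged, and the proof gives $\|\nabla f(x_k)\|\le\epsilon/(1-m^2u^2)$.

## 5 Comparison with the Original Constants

Theorems 1 and 2 of [8] are the statement of Theorem 1 with $\bar\sigma$ replaced by

$$\sigma_R=\frac{\gamma_3\,\alpha^{max}L(1+\lambda_{max})}{D},\qquad D=1-\eta_2-\eta_0-\tfrac12\kappa_\mu.$$

Here $\lambda_{max}=\Phi^2+\Phi+w$ and $\Phi=(1-w)\kappa_\mu/w$, with $w=u$ in fixed precision and $w=2u_{max}+u_{max}^2$ for MR2.

The denominator $D$ comes from the statement of Lemma 6 of [8], but the proof of that lemma uses $\tau$ in its place. The condition $\sigma_0\le\sigma_R$ is also left implicit there. Without it the printed bound can be negative.

**Corollary 1.** *Assume AS.1–AS.5 and (6).*

*(i) If $\tau>0$, Theorem 1 holds with $\bar\sigma$ replaced by the corrected constant $\max\{\sigma_0,\ \gamma_3\alpha^{max}L(1+\lambda_{max})/\tau\}$.*

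*(ii) Theorems 1 and 2 of [8] hold with their printed constants whenever $\bar\sigma\le\sigma_R$. This is the case if $\sigma_0\le\sigma_R$ and $(1+\lambda_{max})(\tau+u_{min}\kappa_\mu)\ge1$.*

*Proof.* Both bounds of Theorem 1 increase with $\bar\sigma$. Also $\alpha^{max}\ge1$ and $\kappa_\mu<1$. For (i), note that

$$\lambda_{max}\ge\frac{\kappa_\mu}w+w-\kappa_\mu\ge2\sqrt{\kappa_\mu}-\kappa_\mu\ge\kappa_\mu,$$

so $1+\lambda_{max}\ge(1+\kappa_\mu)^2/2$. For (ii), use $(1+\kappa_\mu)^2D\le(1+\kappa_\mu)^2(1-\kappa_\mu/2)\le2$. □

The last condition in (ii) is mild. For the fixed precision algorithm in double precision, it holds for all admissible parameters with $\kappa_\mu\ge10^{-5}$. For MR2 with half precision as the lowest format and $\kappa_\mu=0.1$, it holds when $\tau\ge10^{-4}$.

The next two examples show that the printed statements fail without some such condition. Both have $n=1$, $x_0=0$, $L=1$, $\kappa_{low}=0$, $\tau=0$, $\sigma_0\le\sigma_R$ and $\Gamma_j=ju/(1-ju)$. Evaluations are specified only at the points visited. Neither run meets the stopping conditions of Steps 2 and 3.

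**Example 1 (Theorem 2 of [8]).** Let $\xi=2^{-\ell}$ with $\ell\ge4$, let $a=\frac12+3\xi$, and let $f(x)=\frac12(x-a)^2$. Take

$$\eta_0=\xi,\quad\eta_1=\eta_2=\epsilon=\gamma_1=\tfrac12,\quad\kappa_\mu=\tfrac12-2\xi,\quad\gamma_2=\gamma_3=2,\quad\sigma_0=\sigma_{min}=1.$$

Two formats are available: half precision, and a format with very small unit roundoff $u$ in which the whole run takes place. Let $g(0)=-1$ and $\omega_g(0)=\frac12-3\xi$, and let all other evaluations be exact. All values involved are dyadic, so no rounding occurs when $u$ is small enough.

While $x_k=0$, we have $\phi_k=0$ and $\mu_k=\frac12-3\xi+O(u)<\kappa_\mu$. Moreover $\sigma_k=2^k$ and

$$\rho_k=\tfrac12+3\xi-2^{-k-1}.$$

The first success is therefore at $k=\ell-2$. It leads to $x=4\xi$, where $|f'(x)|=\frac12-\xi$ and Step 1 stops. The run takes $\ell-1$ iterations. The printed bound stays bounded as $\ell\to\infty$, because $w$ is fixed, $D=\frac14$ and $\eta_1-2\eta_0\ge\frac38$.

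**Example 2 (Theorem 1 of [8]).** Let $f(x)=\frac12(x-1)^2$ and take

$$\eta_0=\tfrac18,\quad\eta_1=\eta_2=\tfrac34-6u,\quad\kappa_\mu=6u,\quad\gamma_2=1/\gamma_1\in(1,1.001),\quad\gamma_3=2,$$

with $\sigma_0=\sigma_{min}=687$ and $\epsilon=0.999$. Fix $\gamma_2$ and let $u\to0$. Then $\sigma_R\to688$, and the printed bound tends to $C+\log(688/687)/\log\gamma_2$, with $C$ independent of $\gamma_2$.

Gradients are correctly rounded, with $\omega_g(0)=0$ and $\omega_g=u$ elsewhere. Let $\omega_f(0)=1/(8\cdot691)$, and let $\hat f(0)$ be $f(0)-\omega_f(0)$ rounded up. At a candidate $c$, let $\omega_f(c)=c/8$. Let $\hat f(c)$ be $f(c)+c/8$ rounded down if $c>1/690$, and $f(c)$ rounded to nearest otherwise. After a failure, let $\sigma_{k+1}$ be $\gamma_2\sigma_k$ rounded up.

While $x_k=0$, we have $\mu_k=5u+O(u^2)\le\kappa_\mu$ and $\widehat{\Delta T}_k=\hat c_k=fl(1/\sigma_k)$. Step 3 is passed as long as $\hat c_k\ge1/691$. If $\hat c_k>1/690$, then $\sigma_k\ge687$ gives

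$$\rho_k=\frac78-\frac{\hat c_k}2-\frac{\sigma_k}{8\cdot691}+O(u)\le\frac34-\frac12\left(\frac1{690}-\frac1{691}\right)+O(u)<\eta_1.$$

The first candidate with $\hat c_k\le1/690$ still exceeds $1/691$, because $\gamma_2<1.001$. It has $\rho_k\ge\frac78-\frac12\hat c_k-O(u)>\eta_1$, so it is accepted, and Step 1 then stops. For small $u$, the run thus takes at least $\log(690/687)/\log\gamma_2-1$ iterations. This exceeds the printed bound when $\gamma_2$ is close enough to $1$.
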